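# EXACT STEP SIZES FOR THE PROJECTION MAPPING OF A COMPLEMENTARITY PROBLEM ON A UNION OF CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space with $\dim H\ge4$ and let $m\ge2$. We prove that $x\mapsto Proj_D[x-\alpha f(x)]$, $\alpha>0$, has a fixed point for every $\mu$-strongly monotone $L$-Lipschitzian $f$ and every union $D$ of $m$ closed convex cones exactly when $\alpha L^2\le\mu-\sqrt{L^2-\mu^2}\cot(\pi/m)$. Above this bound there are affine counterexamples on star-shaped, $\varepsilon$-convex polyhedral cones. We also find the exact range of $\alpha$ for the translates of a single continuous strongly monotone mapping, if $\dim H\ge2m-1$, or if the mapping is affine and $\dim H\ge5$.

**2020 Mathematics Subject Classification:** 90C33, 47H10, 47H05.

**Key Words and Phrases:** complementarity problem, nonconvex cone, metric projection, cyclic monotonicity.

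## 1. Introduction

On a closed convex cone $\mathbf K$, the complementarity problem for a mapping $f$ is equivalent to the equation $x=P_{\mathbf K}[x-\alpha f(x)]$. The step size $\alpha>0$ plays no role in this equivalence, and a solution exists whenever $f$ is continuous and strongly monotone.

Isac [10] carried this approach over to nonconvex cones $D$. His Theorem 6 obtains an approximate solution from a regular fixed point of $x\mapsto Proj_D[x-\alpha f(x)]$, provided that $\alpha$ is large, and he left the existence of fixed points for further study. He singled out three classes of cones: unions of convex cones, cones with a star-shaped section, and cones with an $\varepsilon$-convex section.

Fixed points are well understood when there is a potential. If $f=\nabla\varphi$ is $L$-Lipschitzian, every minimizer of $\varphi$ on $D$ is a fixed point for $\alpha\le1/L$; see Beck and Eldar [4] for the cone of sparse vectors. For finite unions of convex sets, Dao and Tam [7] prove local convergence of iterations near a given strong fixed point, and Alcantara and Lee [1] obtain fixed points by means of a Lyapunov function. Giuli [9] solves nonconvex equilibrium problems under cyclic monotonicity of all orders. Topological theorems such as those of [6] need no potential, but they use Clarke's normal cone, whose elements need not come from nearest points. We know of no earlier sharp bound on $\alpha$ for mappings without a potential.

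In this paper we find how far the fixed point approach can go for strongly monotone mappings on unions of $m$ convex cones. For the $\mu$-strongly monotone $L$-Lipschitzian mappings, in dimension at least four, the limit is

$$\alpha_m(\mu,L)=\frac{\mu-\sqrt{L^2-\mu^2}\,\cot(\pi/m)}{L^2}.\tag{1}$$

This limit does not improve for cones which belong to all three of Isac's classes at once. If $\mu\le L\cos(\pi/m)$, a single example defeats every step size. Thus three polyhedral cones in $\mathbb R^4$ and an affine mapping with $L=2\mu$ suffice.

The main tool is a construction which, given two spare directions, turns a violation of the $m$-cyclic monotonicity of $f^{-1}-\alpha I$ into a cone on which a translate of $f$ has no fixed point. It also gives exact answers for individual mappings, in dimension at least $2m-1$ in general and at least five in the affine case. For $m\ge5$ the number five cannot be lowered.

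Several ideas come from elsewhere. The angle $\pi/m$ goes back to Asplund's description of $m$-cyclically monotone linear operators [2]. Adding a constant to an operator to make the terms of a cycle positive is familiar, for two points, from [3]. Section 7 has analogues in revealed preference theory, where Shafer [14] related the length of cycles to the asymmetry of a matrix and Rose [13] found that low dimension is exceptional.

## 2. Preliminaries

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, $m\ge2$ is an integer and $\alpha>0$. A *cone* is a non-empty closed set $D$ with $\lambda D\subseteq D$ for all $\lambda\ge0$. We write $D^*=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in D\}$, and $\mathbf K(D)$ for the closed convex hull of $D$. The set of points of $D$ nearest to $x$ is $Proj_D[x]$. We denote by $\mathcal D_m$ the family of unions of $m$ convex cones, not necessarily distinct.

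A mapping $f:H\to H$ is *$\mu$-strongly monotone*, where $\mu>0$, if
$$\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y\in H.$$
Its *translates* are the mappings $x\mapsto f(x+a)+q$ with $a,q\in H$. The translates of a linear operator $M$ are the mappings $x\mapsto Mx+q$, denoted by $M+q$.

We use the following classical result [5]. *If $f$ is continuous and strongly monotone and $C$ is non-empty, closed and convex, then exactly one $x\in C$ satisfies $\langle f(x),y-x\rangle\ge0$ for all $y\in C$.* Taking $C=H$ shows that $f$ is bijective. Its inverse is Lipschitzian by strong monotonicity.

**Definition 1.** *Let $\varepsilon>0$. An $(m,\varepsilon)$-cone is a union $D$ of $m$ finitely generated convex cones with a common non-zero vector, for which there is a unit vector $d$, strictly positive on $D\setminus\{0\}$, such that $B=\{x\in D\mid\langle d,x\rangle=1\}$ satisfies*
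$$\operatorname{diam}B\ge1,\qquad\operatorname{diam}(conv(B)\setminus B)<\varepsilon .$$

For such a cone, $\mathbf K(D)$ is pointed and locally compact, and $B$ is star-shaped. Every segment in $conv(B)\setminus B$ is shorter than $\varepsilon$, which is $\varepsilon$-convexity in the sense of [10].

**Lemma 1.** *Let $d,e$ be orthonormal, $c=d+2e$ and $1\le k\le m$. Let $Y_n$ be non-empty finite sets with $\max_{y\in Y_n}\|y-d\|\to0$. For $1\le j\le k$, let $v_{j,n}\to r_j$, where $\langle r_j,d\rangle=0<\langle r_j,e\rangle$. Let $C_n$ be the convex cone generated by $Y_n\cup\{c\}$, and put*
$$\mathbf K_{j,n}=\{x\in C_n\mid\langle v_{j,n},x\rangle\ge0\},\qquad D_n=\bigcup_j\mathbf K_{j,n}.$$
*If $Y_n\subset D_n$, then for each $\varepsilon>0$ the set $D_n$ is an $(m,\varepsilon)$-cone for all large $n$.*

**Proof.** After rescaling we may suppose that $\langle d,y\rangle=1$ on $Y_n$. The cones $\mathbf K_{j,n}$ are finitely generated. They eventually contain $c$, since $\langle v_{j,n},c\rangle\to2\langle r_j,e\rangle>0$. The section $B_n$ of $D_n$ then contains $c$ and $Y_n$, so its diameter is eventually at least $1$.

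A point $x\in conv(B_n)\setminus B_n$ has the form $(1-\lambda)w+\lambda c$ with $w\in conv(Y_n)$ and $\lambda\in[0,1]$, and it satisfies $\langle v_{1,n},x\rangle<0$. Hence $\lambda\langle v_{1,n},c\rangle\le|\langle v_{1,n},w\rangle|$. The right side tends to zero uniformly in $w$. So these points $x$ tend uniformly to $d$. $\square$

## 3. Complementarity problems and fixed points of the projection

For a cone $D$ and a mapping $f:H\to H$ we consider the problem
$$NCP(f,D):\begin{cases}\text{find }x\in D\text{ such that}\\ f(x)\in D^*\text{ and }\langle x,f(x)\rangle=0,\end{cases}$$
and the set $Fix_\alpha(f,D)=\{x\in D\mid x\in Proj_D[x-\alpha f(x)]\}$. Expanding the squares shows that $x\in D$ belongs to this set if and only if
$$\langle f(x),y-x\rangle+\frac1{2\alpha}\|y-x\|^2\ge0\quad\text{for all }y\in D.\tag{2}$$
Thus $Fix_\alpha(f,D)$ decreases as $\alpha$ increases, and it contains all solutions of $NCP(f,D)$.

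We call $x$ a *local solution* if it belongs to $Fix_\alpha(f,D)$ for some $\alpha>0$, that is, if $-f(x)$ is a proximal normal to $D$ at $x$. Following [10], a point $x\in D$ is *regular* if, for each $y\in D$, we have $x+ty\in D$ for all small $t>0$.

**Theorem 1.** *A local solution $x$ satisfies $\langle f(x),x\rangle=0$, and it solves $NCP(f,D)$ if it is regular. If $D=\mathbf K_1\cup\dots\cup\mathbf K_m$ with convex cones $\mathbf K_i$, then $x\in D$ is a local solution if and only if it solves $NCP(f,\mathbf K_i)$ for every $i$ such that $x\in\mathbf K_i$.*

**Proof.** Insert $(1\pm t)x$ in (2), divide by $t$ and let $t\downarrow0$. This gives $\langle f(x),x\rangle=0$. In the same way, $\langle f(x),y\rangle\ge0$ whenever $x+ty\in D$ for all small $t>0$. This proves the first assertion and the necessity in the second.

Conversely, if $x$ solves $NCP(f,\mathbf K_i)$, then (2) holds for $y\in\mathbf K_i$. The cones which do not contain $x$ are at distance at least some $\delta>0$ from it, and (2) holds on them if $2\alpha\|f(x)\|\le\delta$. $\square$

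In particular, Theorem 6 of [10] holds with $\varepsilon=0$ and with any $\alpha>0$. A large step size brings no gain in accuracy, and we shall see that it can destroy all fixed points.

## 4. Cycles and the existence of fixed points

A *cycle of length $k$* is a family of points $x_j\in H$ indexed by the integers modulo $k$. Given $f$ and $\alpha$, we put $p_j=f(x_j)$ and
$$S_j=\langle p_{j+1},x_j-x_{j+1}\rangle+\frac\alpha2\|p_j-p_{j+1}\|^2,$$
$$\Phi_j=S_j-\frac\alpha2\big(\|p_j\|-\|p_{j+1}\|\big)^2=\langle p_{j+1},x_j-\alpha p_j-x_{j+1}\rangle+\alpha\|p_j\|\,\|p_{j+1}\|.\tag{3}$$
The *excess* of the cycle is
$$S=\sum_jS_j=-\sum_j\langle x_j-\alpha p_j,\;p_j-p_{j+1}\rangle.\tag{4}$$
It does not change if one vector is added to all the $x_j$ and another to all the $p_j$. It also does not change if a point of the cycle is repeated consecutively.

**Definition 2.** *The mapping $f$ satisfies condition $(C_{m,\alpha})$ if every cycle of length at most $m$ has excess $S\le0$.*

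By (4), this means that $f^{-1}-\alpha I$ is $m$-cyclically monotone. The condition passes to translates. For $m=2$ it reads $\langle f(x)-f(y),x-y\rangle\ge\alpha\|f(x)-f(y)\|^2$.

We have the following alternative, in which no compactness is required.

**Theorem 2.** *Let $f$ be continuous and strongly monotone and let $D\in\mathcal D_m$. Then either $Fix_\alpha(f,D)\ne\emptyset$, or there is a cycle of length at most $m$ with $\Phi_j>0$ for all $j$. In particular, $(C_{m,\alpha})$ implies $Fix_\alpha(f,D)\ne\emptyset$.*

**Proof.** Write $D=\bigcup_{i=1}^m\mathbf K_i$ and let $\xi_i$ solve $NCP(f,\mathbf K_i)$. Suppose that there is no fixed point. Then for each $i$ we have $f(\xi_i)\ne0$, and some $\mathbf K_{i'}$ contains a point which is closer than $\xi_i$ to $\xi_i-\alpha f(\xi_i)$.

The map $i\mapsto i'$ has a periodic orbit $(i_j)$ of length at most $m$. Put $x_j=\xi_{i_j}$ and choose $y_j\in\mathbf K_{i_{j+1}}$ with $\|x_j-\alpha p_j-y_j\|<\alpha\|p_j\|$. Since $\langle p_{j+1},y_j\rangle\ge0=\langle p_{j+1},x_{j+1}\rangle$, we obtain
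$$\langle p_{j+1},x_j-\alpha p_j-x_{j+1}\rangle\ge\langle p_{j+1},x_j-\alpha p_j-y_j\rangle>-\alpha\|p_j\|\,\|p_{j+1}\|.$$
Thus $\Phi_j>0$ for all $j$, and $S\ge\sum_j\Phi_j>0$. $\square$

## 5. Nonconvex cones without fixed points

Condition $(C_{m,\alpha})$ discards much information. It replaces several inequalities by their sum, it drops the last term in the definition of $\Phi_j$, and it ignores the relations $\langle x_j,p_j\rangle=0$. We now show that two spare directions are enough to recover all of this.

**Theorem 3.** *Let $f$ be continuous and strongly monotone, and let $(x_j)$ be a cycle of length $k\le m$ with positive excess. Suppose that there are orthonormal vectors $d,e$ such that, for all $i,j$,*
$$\langle e,x_i-x_j\rangle=\langle e,p_i-p_j\rangle=\langle d,p_i-p_j\rangle=0.\tag{5}$$
*Then for every $\varepsilon>0$ there are a translate $g$ of $f$ and an $(m,\varepsilon)$-cone $D$ with $Fix_\alpha(g,D)=\emptyset$.*

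**Proof.** Replacing $f$ by $f-p_0$, we may suppose that every $p_j$ is orthogonal to $d$ and $e$.

*Step 1. We make every $\Phi_j$ positive.* Put $\gamma=S/k>0$. Since $\sum_j(\gamma-S_j)=0$, there are real numbers $\beta_j$ with
$$S_j+\beta_j-\beta_{j+1}=\gamma\quad\text{for all }j.$$
The function $\tau\mapsto\langle e,f^{-1}(p_j+\tau e)-x_j\rangle$ is continuous and vanishes at $0$. By strong monotonicity it is strictly increasing. So for large $t$ it takes the value $\beta_j/t$ at some $\tau_j$, and $\tau_j\to0$ as $t\to\infty$. Put
$$u_j=f^{-1}(p_j+\tau_je),\qquad r_j=f(u_j)+te=p_j+(t+\tau_j)e.$$
As $t\to\infty$ we have $u_j\to x_j$, $r_j-r_{j+1}\to p_j-p_{j+1}$ and $\|r_j\|-t\to0$. By (5),
$$\langle r_{j+1},u_j-u_{j+1}\rangle=\langle p_{j+1},u_j-u_{j+1}\rangle+\frac{t+\tau_{j+1}}t(\beta_j-\beta_{j+1}).$$
Hence the numbers $\Phi_j$ of the cycle $(u_j)$, for the mapping $f+te$, all tend to $\gamma$. Fix $t$ so large that they are positive and that $\langle r_j,e\rangle>0$ for all $j$. Note that $\langle r_j,d\rangle=0$.

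*Step 2. We obtain complementarity.* Put $u_j(\sigma)=f^{-1}(f(u_j)+\sigma d)$. For $s>0$,
$$\langle r_j+\sigma d,\;u_j(\sigma)+sd\rangle=s\sigma+\langle r_j+\sigma d,u_j(\sigma)\rangle.$$
The last term is continuous in $\sigma$, and for $|\sigma|\le1$ its modulus is bounded by a constant $\Lambda$ independent of $s$. So for $s>\Lambda$ the expression vanishes at some $\sigma_j$ with $|\sigma_j|\le\Lambda/s$. Define
$$g(x)=f(x-sd)+te,\qquad z_j=u_j(\sigma_j)+sd,\qquad v_j=g(z_j)=r_j+\sigma_jd.$$
Then $v_j\ne0$ and $\langle v_j,z_j\rangle=0$. As $s\to\infty$ we have $v_j\to r_j$ and $z_j-sd\to u_j$. Therefore, for large $s$, the numbers $\Phi_j$ of the cycle $(z_j)$, for the mapping $g$, are positive. This means that
$$\langle v_{j+1},z_j-\alpha v_j\rangle>-\alpha\|v_j\|\,\|v_{j+1}\|.\tag{6}$$

*Step 3. We define the cone.* Let $y_j$ be the projection of $z_j-\alpha v_j$ onto the half-space $\{x\mid\langle v_{j+1},x\rangle\ge0\}$. By (6),
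$$\|z_j-\alpha v_j-y_j\|<\alpha\|v_j\|.\tag{7}$$
Let $C$ be the convex cone generated by $d+2e$ and all the points $z_j,y_j$. Put
$$\mathbf K_j=\{x\in C\mid\langle v_j,x\rangle\ge0\},\qquad D=\bigcup_j\mathbf K_j.$$
We have $z_j\in\mathbf K_j$ and $y_j\in\mathbf K_{j+1}$, while $z_j/s\to d$ and $y_j/s\to d$. By Lemma 1, $D$ is an $(m,\varepsilon)$-cone for large integers $s$.

By construction, $z_j$ solves $NCP(g,\mathbf K_j)$, and it is the only solution. By Theorem 1, any point of $Fix_\alpha(g,D)$ is one of the $z_j$. But (7) says that $y_j\in D$ is closer than $z_j$ to $z_j-\alpha g(z_j)$. Hence there is no fixed point. $\square$

**Theorem 4.** *Let $f$ be continuous and strongly monotone, and let $\dim H\ge2m-1$. The following are equivalent:*

(1) *$f$ satisfies $(C_{m,\alpha})$;*

(2) *$Fix_\alpha(g,D)\ne\emptyset$ for every translate $g$ of $f$ and every $D\in\mathcal D_m$;*

(3) *for some $\varepsilon>0$, $Fix_\alpha(g,D)\ne\emptyset$ for every translate $g$ of $f$ and every $(m,\varepsilon)$-cone $D$.*

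**Proof.** The first statement implies the second by Theorem 2, and the second implies the third. Suppose that a cycle of length at most $m$ has positive excess. The differences $x_i-x_j$ and $p_i-p_j$ span a space of dimension at most $2m-2$, so some unit vector $e$ is orthogonal to them. The vector $e$ and the differences $p_i-p_j$ span a space of dimension at most $m<2m-1$, so we can also choose $d$. Theorem 3 shows that the third statement fails. $\square$

The known sufficient condition for arbitrary locally compact cones now turns out to be necessary.

**Corollary 1.** *Let $H$ be infinite dimensional and let $f$ be continuous and strongly monotone. Then $Fix_\alpha(g,D)\ne\emptyset$ for every translate $g$ of $f$ and every locally compact cone $D$ if and only if $f$ is $(1/\alpha)$-Lipschitzian and is the gradient of a convex function.*

**Proof.** If fixed points always exist, then $(C_{m,\alpha})$ holds for all $m$. The case $m=2$ gives the Lipschitz bound. Moreover $\sum_j\langle p_{j+1},x_j-x_{j+1}\rangle\le0$ for all cycles, so $f$ is cyclically monotone. By Rockafellar's theorem [12] it is a selection of the subdifferential of a convex function. Being continuous, it is the gradient.

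Conversely, every translate is then the $(1/\alpha)$-Lipschitzian gradient of a strongly convex function $\varphi$. This function attains its minimum on $D$ at some $x$, and the left side of (2), written for the translate, is at least $\varphi(y)-\varphi(x)\ge0$. $\square$

## 6. The exact step sizes

For a bounded linear operator $G$ and $\lambda\in\mathbb R$, put
$$E_G^\lambda(u,v)=\langle Gu,u\rangle+\langle Gv,v\rangle-\lambda\big(\langle Gu,v\rangle-\langle Gv,u\rangle\big).$$
A cycle $(p_j)$ of length $k$ has a Fourier expansion
$$p_j=\bar p+\sum_{0<l<k/2}\Big(\cos\frac{2\pi lj}k\,u_l+\sin\frac{2\pi lj}k\,v_l\Big)+(-1)^jw,$$
where $w=0$ if $k$ is odd. The addition formulas and the orthogonality of different frequencies give
$$Q_G(p):=\sum_j\langle Gp_j,p_j-p_{j+1}\rangle=k\sum_{0<l<k/2}\sin^2\frac{\pi l}k\;E_G^{\cot(\pi l/k)}(u_l,v_l)+2k\langle Gw,w\rangle.\tag{8}$$
This identity yields Asplund's criterion [2]. We shall also need the cycles that it provides.

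For a bounded strongly monotone linear operator $M$, put $A=M^{-1}$ and
$$\alpha_m(M)=\inf\big\{E_A^{\cot(\pi/m)}(u,v)\mid\|u\|^2+\|v\|^2=1\big\}.$$
Equivalently, $\alpha_m(M)$ is the infimum of $\operatorname{Re}\zeta-\cot(\pi/m)|\operatorname{Im}\zeta|$ over the complex numerical range of $M^{-1}$.

**Theorem 5.** *Let $M$ be a bounded strongly monotone linear operator on $H$.*

(i) *If $\alpha\le\alpha_m(M)$, then $Fix_\alpha(M+q,D)\ne\emptyset$ for all $q\in H$ and $D\in\mathcal D_m$.*

(ii) *If $\alpha>\alpha_m(M)$ and $\dim H\ge5$, then for every $\varepsilon>0$ there are $q\in H$ and an $(m,\varepsilon)$-cone $D$ with $Fix_\alpha(M+q,D)=\emptyset$.*

**Proof.** Put $G=A-\alpha I$. By (4), the excess of a cycle is $-Q_G(p)$.

(i) The form $E_G^\lambda$ is non-negative for $\lambda=\cot(\pi/m)$. Replacing $v$ by $-v$ and taking convex combinations, we see that it is non-negative for $|\lambda|\le\cot(\pi/m)$. By (8), condition $(C_{m,\alpha})$ holds, and Theorem 2 applies.

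(ii) Choose $u,v$ with $E_G^{\cot(\pi/m)}(u,v)<0$. If $m\ge3$, put $p_j=\cos(2\pi j/m)u+\sin(2\pi j/m)v$. If $m=2$, we may suppose that $\langle Gu,u\rangle<0$, and we put $p_j=(-1)^ju$. By (8), the cycle $x_j=Ap_j$ has positive excess. Choose a unit vector $e$ orthogonal to $u,v,Au,Av$ and a unit vector $d$ orthogonal to $u,v,e$. Theorem 3 completes the proof. $\square$

We now come to the bound (1).

**Theorem 6.** *Let $0<\mu\le L$.*

(i) *If $\alpha\le\alpha_m(\mu,L)$, then $Fix_\alpha(f,D)\ne\emptyset$ for every $\mu$-strongly monotone $L$-Lipschitzian $f:H\to H$ and every $D\in\mathcal D_m$.*

(ii) *If $\alpha>\alpha_m(\mu,L)$ and $\dim H\ge4$, then for every $\varepsilon>0$ there are an affine $\mu$-strongly monotone $L$-Lipschitzian $f$ and an $(m,\varepsilon)$-cone $D$ with $Fix_\alpha(f,D)=\emptyset$.*

**Proof.** Write $\nu=\sqrt{L^2-\mu^2}$, $\theta=\pi/m$ and $\alpha_0=\alpha_m(\mu,L)$.

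(i) We verify $(C_{m,\alpha})$. For $m=2$ it follows from $\langle f(x)-f(y),x-y\rangle\ge\mu L^{-2}\|f(x)-f(y)\|^2$. Let $m\ge3$ and put $\gamma=(\mu+\nu\tan\theta)/L^2$. Since $\alpha_0>0$, we have $\mu\tan\theta>\nu$, so $\gamma\mu\ge1$. Direct computation gives
$$\gamma-\alpha_0=\frac{\nu}{L^2\sin\theta\cos\theta},\qquad\gamma^2+\frac{1-2\gamma\mu}{L^2}=\frac{\nu^2}{L^4\cos^2\theta}=(\gamma-\alpha_0)^2\sin^2\theta.$$
It suffices to consider a cycle of length exactly $m$. Put $y_j=x_j-\gamma p_j$, and write $\Delta x_j=x_j-x_{j+1}$, and similarly for $p_j$ and $y_j$. Since $1-2\gamma\mu<0$ and $\|\Delta x_j\|\ge\|\Delta p_j\|/L$,
$$\|\Delta y_j\|^2\le(1-2\gamma\mu)\|\Delta x_j\|^2+\gamma^2\|\Delta p_j\|^2\le(\gamma-\alpha_0)^2\sin^2\theta\,\|\Delta p_j\|^2.$$
Let $\bar y$ be the mean of the $y_j$. The discrete Wirtinger inequality [8], which also follows from (8) with $G=I$, gives
$$\sum_j\|y_j-\bar y\|^2\le\frac1{4\sin^2\theta}\sum_j\|\Delta y_j\|^2\le\frac{(\gamma-\alpha_0)^2}4\sum_j\|\Delta p_j\|^2.$$
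By (4) and the Cauchy–Schwarz inequality,
$$-S=\frac{\gamma-\alpha}2\sum_j\|\Delta p_j\|^2+\sum_j\langle y_j-\bar y,\Delta p_j\rangle\ge\frac{\alpha_0-\alpha}2\sum_j\|\Delta p_j\|^2\ge0.$$
Now apply Theorem 2.

(ii) Let $J$ be a rotation through a right angle on a plane $W$, extended by zero on $W^\perp$. The operator $M=\mu I+\nu J$ is $\mu$-strongly monotone and has norm $L$. On $W$ we have $A=(\mu I-\nu J)/L^2$. If $u\in W$, $\|u\|^2=1/2$ and $v=-Ju$, then $E_A^{\cot\theta}(u,v)=\alpha_0<\alpha$. So the cycle in the proof of Theorem 5(ii) has positive excess, and all its $x_j$ and $p_j$ lie in $W$. We apply Theorem 3 with $d,e\in W^\perp$. $\square$

Four dimensions suffice for this extremal operator, but they do not suffice in Theorem 5.

**Theorem 7.** *For every $m\ge5$ there are a strongly monotone linear operator $M$ on $\mathbb R^4$ with $\alpha_m(M)=1$ and a number $\alpha>1$ such that $Fix_\alpha(M+q,D)\ne\emptyset$ for all $q$ and all $D\in\mathcal D_m$.*

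**Proof.** Let $e_1,\dots,e_4$ be the standard basis, $a=2e_1+e_3$, $b=e_2+e_4$ and $\tau=\tan(\pi/m)$. Put
$$G=aa^T+bb^T+e_3e_3^T+e_4e_4^T+\tau(ba^T-ab^T),\qquad A=I+G,\qquad M=A^{-1}.$$
The form $E_G^0$ is positive definite, and
$$E_G^{1/\tau}(u,v)=(\langle a,u\rangle-\langle b,v\rangle)^2+(\langle b,u\rangle+\langle a,v\rangle)^2+u_3^2+u_4^2+v_3^2+v_4^2.$$
This form vanishes exactly for $u=(\xi,2\eta,0,0)$, $v=(-\eta,2\xi,0,0)$. Hence $\alpha_m(M)=1$, and $E_G^\lambda$ is positive definite for $0\le\lambda<1/\tau$. We record two facts.

(a) By (8), $Q_G\ge0$ on cycles of length at most $m$. If such a cycle is non-zero, has mean zero and satisfies $Q_G=0$, then it has length $m$ and contains only the frequency $l=1$. So it consists of $m$ distinct points of a non-circular ellipse in the plane spanned by $e_1,e_2$.

(b) The vectors $e_1,e_2,Ae_1,Ae_2$ span $\mathbb R^4$. Indeed, the last two coordinates of $Ae_1$ and $Ae_2$ are $(2,2\tau)$ and $(-\tau,1)$.

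Suppose that no $\alpha>1$ has the stated property. For a sequence $\alpha\downarrow1$, Theorem 2 gives cycles of a fixed length $k\le m$ with all $\Phi_j>0$. Since $x_j-x_{j+1}=A(p_j-p_{j+1})$, each $\Phi_j$ is a positively homogeneous function of degree two of $(p_i)$, and it vanishes when the $p_i$ coincide. So we may rescale and write $p_j=\bar p+w_j$, with $\sum_j w_j=0$ and $\sum_j\|w_j\|^2=1$. By (3) and (4),
$$\sum_j\Phi_j+Q_G(w)+\frac\alpha2\sum_j(\|p_j\|-\|p_{j+1}\|)^2=\frac{\alpha-1}2\sum_j\|w_j-w_{j+1}\|^2\to0.$$
All terms on the left are non-negative, so each tends to zero. Along a subsequence $w_j\to w_j^*$, where $(w_j^*)$ lies on an ellipse as in (a).

If $\bar p$ has a finite cluster point $p^*$, then $\|p^*+w_j^*\|$ does not depend on $j$. So the $m\ge5$ points $w_j^*$ lie on a circle. This is impossible, because a circle meets a non-circular ellipse in at most four points.

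Hence $\|\bar p\|\to\infty$, and we may suppose that $\bar p/\|\bar p\|$ tends to a unit vector $h$. From $\|p_j\|-\|p_{j+1}\|\to0$ we get $\langle h,w_j^*-w_{j+1}^*\rangle=0$. Since $\Phi_j=\langle\bar p,A(w_j-w_{j+1})\rangle+O(1)$ and $\Phi_j\to0$, we also get $\langle h,A(w_j^*-w_{j+1}^*)\rangle=0$. The differences $w_j^*-w_{j+1}^*$ span the plane of $e_1,e_2$, so this contradicts (b). $\square$

## 7. Cones without local solutions

The cone in Theorem 3 depends on $\alpha$. We now give examples which have no fixed point for any $\alpha$, including the boundary case $\alpha_m(M)=0$.

**Theorem 8.** *Let $m\ge3$ and $n\ge3$, and let $M$ be a strongly monotone linear operator on $\mathbb R^n$ with $\alpha_m(M)\le0$. Then there are $q$ and $D\in\mathcal D_m$, with $\mathbf K(D)$ pointed, such that $M+q$ has no local solution on $D$. If $n\ge4$, the $m$ convex cones can have a common non-zero vector. If $n\ge4$ and $M+M^T$ is a multiple of $I$, then $D$ can be an $(m,\varepsilon)$-cone for any given $\varepsilon>0$.*

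**Proof.** The infimum defining $\alpha_m(M)$ is attained, and $E_A^\lambda(Mu,Mv)=E_M^\lambda(u,-v)$. Thus $E_M^{\cot(\pi/m)}$ is not positive definite. For invertible $P$, replacing $(M,q,D)$ by $(P^TMP,P^Tq,P^{-1}D)$ preserves this property. By Theorem 1 it also preserves the existence of local solutions. So we may suppose that $M=I+N$ with $N^T=-N$. In the last case of the theorem, $P$ can be scalar, and then the cones do not change.

It follows that $\kappa=\|N\|\ge\tan(\pi/m)$. There is an invariant plane $W$, with invariant orthogonal complement, on which $N$ is $\kappa$ times a rotation through a right angle. Let $w_j\in W$ be the vertices of a regular $m$-gon on the unit circle, ordered so that $\langle Nw_{j+1},w_j\rangle=\kappa\sin(2\pi/m)$.

Choose a unit vector $d\perp W$. If $n\ge4$, choose a unit vector $e$ orthogonal to $W$ and $d$; if $n=3$, put $e=0$. For $\rho>0$ define
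$$x_j=d+\rho w_j,\qquad f(x)=Mx-(1+\rho^2)d+(\kappa+1)e.$$
Then $\langle f(x_j),x_j\rangle=0$ and
$$\langle f(x_{j+1}),x_j\rangle=\rho^2\Big(\cos\frac{2\pi}m+\kappa\sin\frac{2\pi}m-1\Big)\ge0.$$
Let $C$ be the convex cone generated by $d+2e$ and the $x_j$. It is pointed, since $d$ is positive on its generators. Put $\mathbf K_j=\{x\in C\mid\langle f(x_j),x\rangle\ge0\}$ and $D=\bigcup_j\mathbf K_j$.

The unique solution of $NCP(f,\mathbf K_j)$ is $x_j$, and $x_j\in\mathbf K_{j+1}$. By Theorem 1, a local solution would equal some $x_j$, and then it would also equal $x_{j+1}$. So there is none.

Finally, let $n\ge4$. As $\rho\to0$ we have $x_j\to d$ and $f(x_j)\to r=Nd+(\kappa+1)e$, where $\langle r,d\rangle=0<\langle r,e\rangle$. Lemma 1 gives the remaining assertions. $\square$

**Corollary 2.** *Let $0<\mu<L$ and $\dim H\ge3$. The least $m$ for which some $\mu$-strongly monotone $L$-Lipschitzian mapping has no local solution on some $D\in\mathcal D_m$ is*
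$$\left\lceil\frac{\pi}{\arccos(\mu/L)}\right\rceil .$$
*If $\dim H\ge4$, then for every $\varepsilon>0$ this value is attained by an affine mapping on an $(m,\varepsilon)$-cone.*

**Proof.** We have $\alpha_m(\mu,L)>0$ exactly when $\mu>L\cos(\pi/m)$, and in that case Theorem 6(i) gives a local solution. Otherwise $m\ge3$, and $M=\mu I+\nu J$ satisfies $\alpha_m(M)\le0$. Apply Theorem 8 in a subspace of dimension three or four containing the plane of $J$. By Theorem 1, passing from this subspace to $H$ creates no local solution. $\square$

Star-shaped examples of this kind do not exist in dimension three, however many convex cones are used.

**Theorem 9.** *Let $D\subset\mathbb R^3$ be a finite union of convex cones with a common non-zero vector $c$, and let $\mathbf K(D)$ be pointed. Then every continuous strongly monotone $f:\mathbb R^3\to\mathbb R^3$ has a local solution on $D$.*

**Proof.** Write $D=\bigcup_i\mathbf K_i$. For a non-empty set $I$ of indices, put $\mathbf K_I=\bigcap_{i\in I}\mathbf K_i$ and let $x_I$ solve $NCP(f,\mathbf K_I)$. Define
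$$\omega(x)=\sum_{I:\,x_I=x}(-1)^{|I|+1}.$$
Since $\sum_x\omega(x)=1$, there is a point $x$ with $\omega(x)>0$. Put $p=f(x)$ and $I_0=\{i\mid x\in\mathbf K_i\}$. We have $\langle p,x\rangle=0$, because $x$ is one of the $x_I$.

Choose $h$ strictly positive on $\mathbf K(D)\setminus\{0\}$ with $\langle h,c\rangle=1$, and put $B_I=\{y\in\mathbf K_I\mid\langle h,y\rangle=1\}$. Call a non-empty $I\subseteq I_0$ *negative* if $\langle p,\cdot\rangle$ takes a negative value on $B_I$. Then $x_I=x$ exactly when $I\subseteq I_0$ and $I$ is not negative. Hence
$$\omega(x)=1-\chi,\qquad\chi=\sum_{I\text{ negative}}(-1)^{|I|+1}.$$

Suppose that $x$ is not a local solution. By Theorem 1, some singleton is negative. If $\langle p,c\rangle<0$, every non-empty $I\subseteq I_0$ is negative, and $\chi=1$.

If $\langle p,c\rangle\ge0$, consider the line $\ell=\{y\mid\langle h,y\rangle=1,\ \langle p,y\rangle=-\eta\}$. Each $B_I$ is convex and contains $c$. So, for small $\eta>0$, a non-empty $I\subseteq I_0$ is negative exactly when $B_I$ meets $\ell$. By inclusion–exclusion for the Euler characteristic [11], $\chi$ is the number of components of the non-empty union of the compact intervals $B_{\{i\}}\cap\ell$, $i\in I_0$.

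In both cases $\chi\ge1$, which contradicts $\omega(x)>0$. $\square$

**Remarks.** 1. The examples of Theorem 8 satisfy all the hypotheses of Theorem 4 of [10] except its assumption (2), which concerns $\mathbf K(D)\setminus D$. Indeed, its assumption (1) holds with $y=0$ on large spheres. So without assumption (2) even local solutions are lost, and making the section of $\mathbf K(D)\setminus D$ arbitrarily small does not restore them.

2. In these examples the $\varepsilon$-complementarity problem of [10], which asks for $x\in D$ with $f(x)\in D^*$ and $|\langle f(x),x\rangle|\le\varepsilon$, has no solution once the tolerance is small enough. Otherwise approximate solutions would be bounded, by strong monotonicity, and would accumulate at a solution of $NCP(f,D)$.

## 8. Comments

The fixed points obtained here are local solutions. They solve $NCP(f,D)$ when they are regular, but not in general. We have not determined the exact range of $\alpha$ for every matrix of order at most four; Theorem 7 shows that $\alpha_m(M)$ is not always the answer. We also do not know the least dimension in which Theorem 4 holds for all continuous strongly monotone mappings.
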